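# Non-suspect Loading without a Bounded Hessian

Claude

*Autonomous unpublished manuscript*

## Abstract

*Frasconi, Gori, Fanelli and Protasi showed that a network with $m$ weights can be loaded with $n$ examples in time $O(mn)$ if the gradient of the error stays large and all entries of the Hessian are bounded. We prove that the Hessian need not be bounded, even from above. One scalar inequality suffices, in which negative curvature may offset arbitrarily large positive curvature. Under this inequality a randomized form of gradient descent finds a point of small gradient at the classical dimension-free rate. For example, if the two largest eigenvalues have sum at most $\Lambda$, then $O(\Lambda E_0/\epsilon^2)$ steps lead from error $E_0$ to gradient norm $\epsilon$. On this class, no deterministic algorithm and no derivative-free algorithm has a dimension-free bound. More generally, for $m\ge7$ we determine up to absolute constants the query complexity under every convex, rotation-invariant upper constraint on the Hessian. It depends only on the matrices of rank one that the constraint allows.*

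**Index Terms-** Computational complexity, gradient descent, one-sided curvature, randomized algorithms, suspiciousness.

## 1. Introduction

Whoever trains a network by gradient descent has to choose a step size, and the theory ties that choice to the sharpest bend of the error surface. A single narrow feature can ruin the guarantee, even when the surface has no bad local minima. It is natural to ask whether such features make learning hard, or whether they only defeat a particular algorithm.

Frasconi, Gori, Fanelli and Protasi [5] call a loading problem *strongly non-suspect* when two conditions hold. Every partial derivative of the error exceeds $\epsilon_s$ in modulus until the error falls to $\epsilon_e$, and every entry of the Hessian is below $h$ in modulus. Their iteration then needs $hE_0^2/(2\epsilon_s^2\epsilon_e)$ steps, where $E_0$ is the initial error. Their main theorem concludes that loading takes time $\Theta(mn)$.

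The standard bound today is $O(LE_0/\epsilon^2)$ steps to reach gradient norm $\epsilon$, where $L$ bounds the largest eigenvalue of the Hessian [9]. This rate is optimal [4], already in dimension seven [13], so the room for improvement lies in the hypothesis. Dimension-free rates are also known for derivative-free methods, under a bound on the trace norm of the Hessian [12, 14] or under a quadratic upper model of small trace [11]. These hypotheses still bound the largest eigenvalue.

In this paper we obtain the optimal rate without such a bound (Theorem 1). The main tool is a replacement for the descent lemma, which holds on average after a random perturbation of the weights. It extends the theorem of [5] to a much wider class of loading problems (Theorem 2). It also yields the exact order of the query complexity for all convex, rotation-invariant upper constraints on the Hessian (Theorem 3). To our knowledge, no dimension-free bound was previously available even when the sum of the two largest eigenvalues is bounded.

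## 2. Loading problems and the curvature of the error surface

A parametrical system with weights $W\in\mathbb R^m$ and a set of $n$ examples define an error function

$$E(W)=\frac1n\sum_{q=1}^n e_q(W).$$

Throughout, $E$ is non-negative and of class $C^2$, and the initial weights satisfy $E(W_0)\le E_0$. The loading problem is to find $W$ with $E(W)\le\epsilon_e$. Arithmetic operations, activations and scalar random draws have unit cost. For a multilayer perceptron, Backpropagation computes $e_q$ and $\nabla e_q$ in time $O(m)$.

**Definition 1** *A gauge is a pair $(A,\mathcal V)$, where $A$ is a positive semidefinite $m\times m$ matrix and $\mathcal V\subset\mathbb R^m$ is a compact set with $0\in\mathcal V=-\mathcal V$. For a symmetric matrix $H$ and a vector $g$, put*

$$\mathcal C(H)=\operatorname{tr}(AH)+\max_{v\in\mathcal V}v^THv,\qquad N(g)=\max_{v\in\mathcal V}v^Tg,\qquad |g|_*=\sqrt{g^TAg+N(g)^2}.$$

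Our only assumption on curvature is that, for some $\Lambda>0$ and $E_1>E_0$,

$$\mathcal C(\nabla^2E(W))\le\Lambda\quad\text{whenever }E(W)<E_1. \tag{1}$$

The principal example is $A=\beta I$, with $0\le\beta\le1$ and $\mathcal V$ the ball of radius $\sqrt{1-\beta}$. Then $|g|_*$ is the Euclidean norm $\|g\|$. If $\lambda_1\ge\dots\ge\lambda_m$ are the eigenvalues of the Hessian, the inequality in (1) is equivalent to

$$\lambda_1+\beta(\lambda_2+\dots+\lambda_m)\le\Lambda. \tag{2}$$

Up to normalization, the left side is Brustad's dominative $p$-Laplacian [2], whose link with controlled random walks is studied in [3]. The choice $\beta=0$ gives the classical hypothesis. Our main interest is in small positive $\beta$, such as $1/(m-1)$. In that case $\lambda_1$ is unbounded, and the trace can be of order $m\Lambda$.

Such surfaces arise when hidden units are kept apart by a repulsive penalty. Let $w_i\in\mathbb R^\ell$, with $\ell\ge3$, be the incoming weights of unit $i$. To an error with $\lambda_1\le L$ add

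$$\sum_{i<j}c_{ij}\,(\rho^2+\|w_i-w_j\|^2)^{-1/2},\qquad c_{ij}\ge0 .$$

For some $\kappa\ge0$, the Hessian of a summand has $\ell-1$ eigenvalues equal to $-\kappa$, one eigenvalue at most $2\kappa$, and all others zero. For $\beta=2/(\ell-1)$ each summand therefore has $\mathcal C\le0$. Since $\mathcal C$ is subadditive, (2) holds with $\Lambda=L(1+\beta(m-1))$, however sharp the penalty is. With a bounded number of hidden units this is $O(L)$.

We shall use two elementary properties. First, $\operatorname{tr}(AH)\le\mathcal C(H)$, because $0\in\mathcal V$. Second, $\mathcal C$ is monotone and positively homogeneous. If $\varphi$ is concave, non-decreasing and $C^2$, then $\nabla^2(\varphi\circ E)\preceq\varphi'(E)\nabla^2E$, and so

$$\mathcal C(\nabla^2(\varphi\circ E))\le\varphi'(E)\,\mathcal C(\nabla^2E). \tag{3}$$

## 3. A randomized form of gradient descent learning

Given a gradient tolerance $\epsilon>0$, set

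$$\eta=\min\Big\{\frac{\epsilon^2}{30\Lambda},\ \frac{E_1-E_0}{2}\Big\},\qquad t=\frac{\eta^2}{\epsilon^2}. \tag{4}$$

Each iteration uses fresh independent variables: two standard Gaussian vectors $\xi,\tilde\xi$, an exponential variable $S$ of mean $t$, and a variable $R$ with the Rayleigh density $re^{-r^2/2}$ on $r>0$. From the current weights $W$ it proceeds as follows.

1. Put $Y=W+\sqrt S\,A^{1/2}\xi$.
2. Choose $v\in\mathcal V$ maximizing $v^T\nabla E(Y)$, by a fixed measurable rule, and put
$$Z=Y+\sqrt t\,\big(A^{1/2}\tilde\xi-Rv\big). \tag{5}$$
3. Let $W^+$ be a point of least error among $W,Y,Z$.
4. If $|\nabla E(Y)|_*\le\epsilon$ and $E(Y)\le E(W)+\eta$, stop and return $Y$. Otherwise continue from $W^+$.

For $\beta=0$, equation (5) is a normalized gradient step of random length. For $\beta=1$, the scheme is a random search of the kind introduced by Matyas [8]. In between, the perturbation in step 1 may be too small to reduce the error appreciably. Its purpose is to reach a point whose gradient remains informative over a much longer step.

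## 4. Progress along the learning trajectory

In the first two lemmas, $f$ is a bounded $C^2$ function with $\mathcal C(\nabla^2f)\le\Lambda$ on all of $\mathbb R^m$. Let $B$ be a standard Brownian motion in $\mathbb R^m$, and define

$$P_\tau f(y)=\mathbb E f(y+A^{1/2}B_\tau),\qquad D_\tau(y)=f(y)-P_\tau f(y)+\Lambda\tau/2 .$$

By Itô's formula, $f(y+A^{1/2}B_\tau)-\Lambda\tau/2$ is a local supermartingale. It is bounded on bounded time intervals, so it is a supermartingale. Hence $D_\tau(y)\ge0$. The facts on Brownian motion used below can be found in [7].

**Lemma 1** *For every $y\in\mathbb R^m$ and $v\in\mathcal V$,*

$$\sqrt{\frac{\pi t}{2}}\;v^T\nabla f(y)\le f(y)-\mathbb E f\big(y+\sqrt t(A^{1/2}\tilde\xi-Rv)\big)+\frac{\Lambda t}{2}+\frac{\sqrt t}{2}\int_0^t\frac{D_\tau(y)}{\tau^{3/2}}\,d\tau. \tag{6}$$

*Proof:* Let $b$ be a scalar Brownian motion started at $r>0$ and independent of $B$. Let $T$ be the first time it reaches zero. Since $v^T\nabla^2f\,v+\operatorname{tr}(A\nabla^2f)\le\Lambda$, the argument just given shows that

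$$f(y-b_\tau v+A^{1/2}B_\tau)-\Lambda\tau/2$$

is a supermartingale. The density of $T$ is $r(2\pi)^{-1/2}\tau^{-3/2}e^{-r^2/(2\tau)}$. On $\{T>t\}$, the variable $b_t$ has density $p_t(u-r)-p_t(u+r)$ for $u>0$, where $p_t$ is the centered Gaussian density of variance $t$.

Stop at $\min(T,t)$ and subtract $f(y)$. Using $D_\tau\ge0$ to drop the exponential factor, we obtain

$$
\begin{aligned}
f(y-rv)-f(y)\ge{}&-\frac r{\sqrt{2\pi}}\int_0^t\frac{D_\tau(y)}{\tau^{3/2}}\,d\tau\\
&+\int_0^\infty\Big(P_tf(y-uv)-f(y)-\frac{\Lambda t}2\Big)\big(p_t(u-r)-p_t(u+r)\big)\,du .
\end{aligned}
$$

We may assume that the first integral is finite, since (6) is trivial otherwise. Divide by $r$ and let $r\downarrow0$. The left side tends to $-v^T\nabla f(y)$. On the right,

$$\frac{p_t(u-r)-p_t(u+r)}r\longrightarrow\sqrt{\frac2{\pi t}}\cdot\frac ut e^{-u^2/(2t)} .$$

For $r\le1$ the quotient is dominated by the integrable function $2\sup_{|s-u|\le1}|p_t'(s)|$, and $f$ is bounded. We can therefore pass to the limit under the integral. Since $(u/t)e^{-u^2/(2t)}$ is the density of $\sqrt tR$, multiplication by $\sqrt{\pi t/2}$ gives (6). $\diamond$

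At a particular point the last term of (6) can be arbitrarily large. At the random point $Y$, we shall bound its mean in terms of the progress made in step 1. The next lemma, a smoothed form of Tanaka's formula, deals with the part of the gradient measured by $A$.

**Lemma 2** *Fix $W$, let $Y$ be as in step 1, and put $X=f(Y)-f(W)$, $X^-=\max(-X,0)$ and $g=\nabla f(Y)$. Then*

$$\eta\,\mathbb P\big(|X|\le\eta,\ g^TAg>\epsilon^2/2\big)\le24\,\mathbb EX^-+12\Lambda t. \tag{7}$$

*Proof:* Let $\psi(u)=(\sqrt{u^2+\eta^2}-u)/2$. This function is convex and satisfies $-1<\psi'<0$, so $\psi(u)-\psi(0)\le u^-$. Moreover, $\psi''(u)\ge1/(6\eta)$ for $|u|\le\eta$.

Put $X_s=f(W+A^{1/2}B_s)-f(W)$ and $g_s=\nabla f(W+A^{1/2}B_s)$. The drift of $\psi(X_s)$ is

$$\tfrac12\psi'(X_s)\operatorname{tr}(A\nabla^2f)+\tfrac12\psi''(X_s)\,g_s^TAg_s\ \ge\ -\tfrac12\Lambda+\tfrac12\psi''(X_s)\,g_s^TAg_s .$$

Stop when $B$ leaves a large ball, take expectations, and let the radius grow. Bounded and monotone convergence give

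$$\mathbb EX_s^-+\frac{\Lambda s}2\ge\frac12\int_0^s\mathbb E\big[\psi''(X_u)\,g_u^TAg_u\big]\,du .$$

Now average over $s$ with the law of $S$. Every measurable $k\ge0$ satisfies $\mathbb E\int_0^Sk(u)\,du=t\,\mathbb Ek(S)$. Hence

$$\mathbb EX^-+\frac{\Lambda t}2\ge\frac t2\,\mathbb E\big[\psi''(X)\,g^TAg\big]\ge\frac{t\epsilon^2}{24\eta}\,\mathbb P\big(|X|\le\eta,\ g^TAg>\epsilon^2/2\big).$$

Since $t\epsilon^2=\eta^2$, this is (7). $\diamond$

We now return to $E$. For later use we allow an inexact choice in step 2, so that $v$ may be any random element of $\mathcal V$ chosen before $R$ and $\tilde\xi$ are drawn. Its deficit is

$$\gamma=\mathbb E\Big[\big(N(\nabla E(Y))-v^T\nabla E(Y)\big)\,\mathbf 1_{\{E(Y)<E_1\}}\Big].$$

The exact choice has $\gamma=0$.

**Lemma 3** *Assume (1), and consider an iteration from a point $W$ with $E(W)\le E_0$. Let $G=E(W)-\mathbb E[E(W^+)]$, and let $p$ be the probability that the test in step 4 succeeds. Then*

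$$\eta\le60\,G+2\eta p+4\eta\gamma/\epsilon. \tag{8}$$

*Proof:* We may assume $\gamma<\infty$. Choose a concave, non-decreasing $C^2$ function $\varphi$ that is the identity up to $E_0+3\eta/2$ and is constant from $E_0+2\eta$ on. Then $f=\varphi\circ E$ is bounded. By (1), (3) and (4), it satisfies $\mathcal C(\nabla^2f)\le\Lambda$ everywhere.

Replacing $E$ by $f$ changes neither the decrease in step 3 nor the outcome of step 4. With $X$ and $g$ as in Lemma 2, we therefore have

$$\mathbb EX^-\le G,\qquad f(W)-\mathbb Ef(Y)\le G,\qquad f(W)-\mathbb Ef(Z)\le G.$$

Also $\mathbb E[N(g)-v^Tg]\le\gamma$, because $0\le\varphi'\le1$ and $\varphi'$ vanishes from $E_1$ on.

Put $d(s)=D_s(W)\ge0$ and

$$\bar d=\mathbb E\,d(S)=f(W)-\mathbb Ef(Y)+\Lambda t/2\le G+\Lambda t/2 .$$

The semigroup property gives $\mathbb ED_\tau(Y)=\mathbb E\,d(S+\tau)-\bar d$. Because $S$ is exponential,

$$\mathbb E\,d(S+\tau)=e^{\tau/t}\,\mathbb E\big[d(S)\mathbf 1_{\{S>\tau\}}\big]\le e^{\tau/t}\bar d .$$

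Thus $\mathbb ED_\tau(Y)\le2\bar d\,\tau/t$ for $\tau\le t$, and the last term of (6), taken at $y=Y$, has mean at most $2\bar d$. Applying (6) conditionally on $(Y,v)$ and averaging yields

$$
\begin{aligned}
\sqrt{\pi t/2}\;\mathbb E[v^Tg]&\le\mathbb Ef(Y)-\mathbb Ef(Z)+\Lambda t/2+2\bar d\\
&=f(W)-\mathbb Ef(Z)+\Lambda t+\bar d\ \le\ 2G+\tfrac32\Lambda t .
\end{aligned}
$$

It follows that $\sqrt t\,\mathbb EN(g)\le2G+\frac32\Lambda t+\sqrt t\,\gamma$. By Markov's inequality and $\sqrt t=\eta/\epsilon$,

$$\eta\,\mathbb P\big(N(g)>\epsilon/\sqrt2\big)\le3G+\tfrac52\Lambda t+2\eta\gamma/\epsilon. \tag{9}$$

Next, $\bar d\ge0$ means that $\mathbb EX\le\Lambda t/2$. Hence

$$\eta\,\mathbb P(|X|>\eta)\le\mathbb EX+2\,\mathbb EX^-\le2G+\Lambda t/2. \tag{10}$$

If the test in step 4 fails, one of the events in (7), (9) and (10) occurs. Adding the three bounds gives

$$\eta(1-p)\le29G+15\Lambda t+2\eta\gamma/\epsilon .$$

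By (4), $15\Lambda t\le\eta/2$, and (8) follows. $\diamond$

**Theorem 1** *Assume (1), for any gauge. The algorithm of Section 3 stops almost surely and returns a point $Y$ with $|\nabla E(Y)|_*\le\epsilon$ and $E(Y)<E_1$. The expected number of iterations is at most*

$$2+\frac{60E_0}\eta=2+\max\Big\{\frac{1800\,\Lambda E_0}{\epsilon^2},\ \frac{120\,E_0}{E_1-E_0}\Big\}. \tag{11}$$

*Proof:* The error of the current weights never increases, so Lemma 3 applies at every iteration, with $\gamma=0$. Let $K$ be the number of iterations. Apply (8) at iteration $k$, conditionally on the past and on the event $\{K\ge k\}$. Then take expectations and sum over $k$. The decreases add up to at most $E_0$, and the algorithm stops at most once. Thus $\eta\,\mathbb EK\le60E_0+2\eta$. The properties of $Y$ follow from step 4. $\diamond$

When the curvature inequality holds everywhere, we can take $E_1$ large, and the bound becomes $2+1800\Lambda E_0/\epsilon^2$. It does not depend on the dimension, on the gauge, or on the size of any individual second derivative.

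## 5. Non-suspect loading under one-sided curvature

**Definition 2** *Fix $0<\epsilon_e<E_0<E_1$. A family of loading problems is broadly non-suspect if each member is supplied with initial weights of error at most $E_0$, a gauge, and numbers $\Lambda,\epsilon>0$ such that*

1. *condition (1) holds, and $\Lambda/\epsilon^2$ is bounded independently of $m$ and $n$;*
2. *$|\nabla E(W)|_*>\epsilon$ whenever $\epsilon_e<E(W)<E_1$;*
3. *multiplication by $A^{1/2}$ and linear maximization over $\mathcal V$ take time $O(m)$.*

In [5] the gradient condition is imposed along the trajectory of the algorithm in use. We state it on a region so that different algorithms can be compared. Our proof uses it only at the points $Y$ actually visited, so it may equally be read as a condition on our trajectory.

With this understanding, the conditions of [5] imply Definition 2. They give $\lambda_1\le mh$, $\operatorname{tr}\nabla^2E\le mh$ and $\|\nabla E\|>\epsilon_s\sqrt m$. Hence (2) holds for every $\beta$, with $\Lambda/\epsilon^2=h/\epsilon_s^2$.

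Much less is enough. Take $A=I/m$, and let $\mathcal V$ consist of zero and the signed coordinate vectors. It then suffices that at each point of the region *one* partial derivative exceeds $\epsilon_s$ in modulus, and that on $\{E<E_1\}$

$$\frac{\partial^2E}{\partial W_j^2}+\frac1m\operatorname{tr}\nabla^2E\le2h\qquad(j=1,\dots,m).$$

The corresponding case with $A=0$ is the familiar setting of greedy coordinate descent [10].

**Theorem 2** *Consider a broadly non-suspect family of loading problems for multilayer perceptrons.*

*(a) Weights with $E\le\epsilon_e$ can be found in expected time $O(mn)$.*

*(b) Suppose also that $0\le e_q\le1$, and that on $\{E<E_1\}$*

$$\max_{v\in\mathcal V}\|v\|^2\cdot\frac1n\sum_{q=1}^n\|\nabla e_q-\nabla E\|^2\le\sigma^2, \tag{12}$$

*with $\sigma/\epsilon$ bounded over the family. Given random access to the examples, weights with $E\le2\epsilon_e$ can be found with probability at least $1-\delta$ in time $O(m\log^2(2/\delta))$, independently of $n$.*

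*Proof:* (a) By condition 2, the point returned in Theorem 1 has error at most $\epsilon_e$. The bound (11) is uniform over the family, and an iteration costs $O(mn)$.

(b) Put

$$\alpha=\min\{\eta/960,\ \epsilon_e/2\},\qquad K_0=4+120E_0/\eta,\qquad J=\lceil2K_0\rceil\,\lceil\log_2(2/\delta)\rceil .$$

Run at most $J$ iterations, with the following changes. All samples are fresh and are drawn uniformly with replacement.

- Choose $v$ using the mean gradient $\hat g$ of $1+\lceil(32\sigma/\epsilon)^2\rceil$ examples.
- Estimate each of $E(W),E(Y),E(Z)$ from $\lceil\ln(12J/\delta)/(2\alpha^2)\rceil$ examples.
- Move to whichever of $Y,Z$ has the lower estimate, provided that it is at least $2\alpha$ below the estimate at $W$.
- Stop and return $Y$ when its estimate is at most $\epsilon_e+\alpha$.

Since $N$ is a seminorm, $N(\nabla E)-v^T\nabla E\le2N(\hat g-\nabla E)$. By (12), it follows that $\gamma\le\epsilon/16$.

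For the analysis, clip each estimate to within $\alpha$ of the true value. By Hoeffding's inequality, this changes the run with probability at most $\delta/2$. In the clipped process the error never increases, and its decrease is at most $4\alpha$ smaller than that of the exact step 3. Whenever the test in step 4 succeeds, condition 2 gives $E(Y)\le\epsilon_e$, so the clipped process stops.

Let $\tilde G$ and $\tilde p$ be the expected decrease and the stopping probability in one clipped iteration. Then (8) gives

$$\eta\le60(\tilde G+4\alpha)+2\eta\tilde p+\eta/4,\qquad\text{and so}\qquad\eta\le120\tilde G+4\eta\tilde p .$$

As in Theorem 1, the expected stopping time is at most $K_0$ from any point of error at most $E_0$. Each block of $\lceil2K_0\rceil$ iterations therefore ends the process with conditional probability at least $1/2$. It survives $J$ iterations with probability at most $\delta/2$, and its output has error at most $\epsilon_e+2\alpha\le2\epsilon_e$. In total, $O(\log^2(2/\delta))$ examples are processed, at cost $O(m)$ each. $\diamond$

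For the families of [5] we may take $\beta=1$, which makes (12) vacuous. With bounded errors and fixed confidence, the cost then falls from $mn$ to order $m$, which is the cost of writing the weights. In particular, a randomized algorithm need not inspect all the examples. The use of sampling to remove $n$ is standard [6]; part (b) shows that it remains available under (1).

## 6. Optimality and the curvature of rank one

Call a set $\mathcal K$ of symmetric $m\times m$ matrices a *curvature constraint* if it is closed, convex and invariant under orthogonal conjugation, and if $\tilde H\preceq H\in\mathcal K$ implies $\tilde H\in\mathcal K$. For a unit vector $u$, define

$$\Lambda(\mathcal K)=\sup\{s:\ s\,uu^T\in\mathcal K\}.$$

This number does not depend on $u$. For instance, the constraint $\lambda_1+\dots+\lambda_k\le\Lambda$ has $\Lambda(\mathcal K)=\Lambda$ for every $k$. In what follows, a *query* returns $E$ and $\nabla E$ at a point.

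**Theorem 3** *There are absolute constants $c_0,Q_0>0$ with the following property. Let $m\ge7$, let $\mathcal K$ be a curvature constraint with $0<\Lambda(\mathcal K)<\infty$, and suppose that*

$$Q=\Lambda(\mathcal K)E_0/\epsilon^2\ge Q_0 .$$

*Consider the non-negative $C^2$ functions with $E(W_0)\le E_0$ whose Hessian lies everywhere in $\mathcal K$. Each of the following tasks has randomized query complexity $\Theta(Q)$ at success probability $1/2$, with absolute implied constants:*

1. *finding a point with $\|\nabla E\|\le\epsilon$;*
2. *finding a point with $E\le c_0E_0$, under the promise that $\|\nabla E\|>\epsilon$ wherever $E>c_0E_0$.*

*Proof:* Write $\Lambda=\Lambda(\mathcal K)$.

*Upper bound.* We show that $\mathcal K$ implies (2) for some $\beta$. This step is a version of Brustad's theorem that the dominative operators are minimal among rotation-invariant sublinear elliptic operators [1].

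The matrix $\Lambda uu^T$ lies on the boundary of $\mathcal K$. Hence there is a symmetric $F\ne0$ with $\operatorname{tr}(FH)\le\Lambda\,u^TFu$ for all $H\in\mathcal K$. Downward closure forces $F\succeq0$. Averaging over the orthogonal maps that fix $u$, we may take

$$F=a\,uu^T+b\,(I-uu^T),\qquad a,b\ge0,\quad(a,b)\ne(0,0).$$

Testing on $\Lambda ww^T$, for a unit vector $w\perp u$, gives $b\le a$. Now rotate any $H\in\mathcal K$ so that $u$ is a top eigenvector. The supporting inequality becomes (2), with $\beta=b/a$. Theorem 1 and Markov's inequality then solve both tasks in $O(Q)$ queries.

*Lower bound.* We use the hard functions of Zhou, Liu and Suzuki [13] in dimension seven. The facts below are taken from their Sections 4.1–4.2, Lemmas 5 and 6, and the proof of their Theorem 7. Let $\delta_0=1/4096$. For each large $M$ there is a family of $C^2$ functions $g(s,z)$ on $\mathbb R\times\mathbb R^6$ with these properties.

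- The Hessian has norm at most an absolute constant $C_*$. Also $g(0)-\inf g\le3M$, and the defining formula gives $g\ge-2M-\sqrt M$.
- An algorithm that finds a point with $\|\nabla g\|\le\delta_0$, with probability at least $1/2$ on every member, needs $\Omega(M)$ queries.
- For $s>M$,
$$g=s+\frac{\sqrt{M+\|z\|^2}}{512}-a\Big(1-\frac\zeta a\Big)_+^3,\qquad\zeta=1+\|z-z_*\|^2 .$$
Here $\|z_*\|=o(M)$ uniformly, and $a=a(s)$ satisfies $a\ge3M$ and $a'\le2$.
- Every point with $\|\nabla g\|\le\delta_0$ has $M<s<M+\sqrt M$ and $\zeta<a$.

We first check that such a point is nearly optimal. Put $\theta=\zeta/a\in(0,1)$. From

$$\delta_0\ge\partial_sg=1-a'(1-\theta)^2(1+2\theta)$$

we get $6(1-\theta)^2\ge1-\delta_0$. The derivative in $z$ gives $6(1-\theta)^2\|z-z_*\|\le\delta_0+1/512$, so $\zeta\le2$. Hence $a(1-\theta)^3\ge a-6$, and $g\le-2M+o(M)$. Thus $\tilde g=g+2M+\sqrt M$ is non-negative, is $o(M)$ at all these points, and satisfies $\tilde g(0)\le4M$ for large $M$.

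Let $U$ be an $m\times7$ matrix with orthonormal columns $u_i$. Set

$$r=\frac{7C_*\epsilon}{\delta_0\Lambda},\qquad\mu=\frac{\epsilon r}{\delta_0},\qquad M=\frac{E_0}{4\mu}=\Theta(Q),\qquad E(W)=\mu\,\tilde g\Big(\frac{U^T(W-W_0)}r\Big).$$

Then $E(W_0)\le E_0$ and $\nabla^2E\preceq\frac17\sum_i\Lambda u_iu_i^T\in\mathcal K$. The condition $\|\nabla E\|\le\epsilon$ is equivalent to $\|\nabla g\|\le\delta_0$ at the corresponding point. This proves the lower bound for task 1.

For fixed $c_0$ and large $Q_0$, these functions also satisfy the promise of task 2. From a point of error at most $c_0E_0$, ordinary gradient descent completes task 1 in at most $2c_0Q/7+1$ further queries. For small $c_0$, task 2 therefore needs $\Omega(Q)$ queries as well. $\diamond$

For *weak* initialization oracles, which ensure only $\|\nabla E\|>\epsilon_s$, the bound in [5] has an extra factor $m$. In the construction above, take the $u_i$ to be normalized indicators of disjoint blocks of $k=\lfloor m/7\rfloor$ weights, and take $\Lambda=6kh$. All Hessian entries are then below $h$ in modulus, and $\Omega(mhE_0/\epsilon_s^2)$ queries are needed. The extra factor is thus unavoidable for algorithms that see only $E$ and $\nabla E$.

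Finally, we show that the dimension-free bound requires both randomness and gradients.

**Proposition 1** *Let $m\ge2$ and $\beta=1/(m-1)$. Consider functions that satisfy (2) everywhere and condition 2 of Definition 2.*

*(a) For any $\Lambda,\epsilon>0$ and $0<\epsilon_e<E_0<E_1$, no deterministic algorithm reaches $E\le\epsilon_e$ on all these functions within a bounded number of queries.*

*(b) For $\Lambda=2$, $\epsilon=E_0=1/2$ and $\epsilon_e=1/8$, a randomized algorithm that uses only values of $E$ needs at least $3m/8-1$ queries to succeed with probability $1/2$.*

*Proof:* (a) Count the output as a query, and fix a unit vector $w$. Answer $(E_0,2\epsilon w)$ at $W_0$ and $(E_1+1,0)$ everywhere else. Let $x_1,\dots,x_k$ be the distinct queried points other than $W_0$. Choose $\rho>0$ so that the mutual distances of $W_0,x_1,\dots,x_k$ exceed $4\rho$. We construct an admissible function consistent with these answers.

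Let $\chi$ be smooth and non-increasing, equal to $1$ on $[0,\rho/2]$ and to $0$ on $[\rho,\infty)$. Put $u(r)=c\int_r^\infty\chi(s)s^{-1}ds$. The Hessian of $u(\|x\|)$ has the eigenvalue $u''$ once and the eigenvalue $u'/r\le0$ with multiplicity $m-1$. Since $u''+u'/r=-c\chi'/r$, it satisfies (2) away from the origin when $c$ is small.

For small $c$ we also have $c/(4\epsilon)<\rho/2$ and $u(c/(4\epsilon))\le\epsilon_e<E_0-c/4$. Each level $s>\epsilon_e$ is then attained at a radius $r(s)$ proportional to $e^{-s/c}$, where the slope is $c/r(s)>4\epsilon$.

Put $s_0=E_0+c/4$ and $\kappa=2\epsilon r(s_0)/c<1/2$. Choose a concave, non-decreasing $C^2$ function $\varphi$ as follows. It is the identity up to $s_0-c/2$. On $[s_0-c/2,s_0]$ its derivative falls from $1$ to $\kappa$ with mean $1/2$, so that $\varphi(s_0)=E_0$. The derivative stays at $\kappa$ until $\varphi$ reaches $E_1$, and $\varphi$ is eventually constant at $E_1+1$.

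The bump $\Phi(x)=\varphi(u(\|x\|))$ is constant near the origin and extends to a $C^2$ function. It vanishes for $\|x\|\ge\rho$, and it satisfies (2) by (3). Where $\epsilon_e<\Phi<E_1$, its slope exceeds $\epsilon$. Indeed, the slope exceeds $4\epsilon$ at levels $s\le s_0-c/2$, and at the remaining levels it is at least $\kappa c/r(s)\ge2\epsilon e^{-1/2}$. The summands of

$$E(W)=\Phi\big(W-W_0-r(s_0)w\big)+\sum_{i=1}^k\Phi(W-x_i)$$

have disjoint supports. Hence $E$ is admissible and gives the prescribed answers, and the algorithm fails on it.

(b) This is a standard dimension count. Take $W_0=0$ and $E(W)=\frac12\|W-x\|^2$, with $x$ uniform on the unit sphere. These functions are admissible, and each value reveals one inner product with $x$. Orthonormalize the $k$ queries and the output successively, adding a new direction whenever a vector is dependent on the earlier ones. We may assume $k<m$.

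Given the earlier answers, the unexplored component of $x$ has a uniform direction. The squared projection of $x$ on the resulting span therefore has mean $(k+1)/m$. Success requires it to be at least $3/4$, so the probability of success is at most $4(k+1)/(3m)$. $\diamond$

## 7. Conclusions

Linear-time loading does not require a bounded Hessian. The one-sided inequality (1) can take its place, provided that the gradient step is preceded and accompanied by a random perturbation. Under a convex, rotation-invariant upper constraint, the cost is set by the curvature that the surface can have in one direction while it is flat in all the others.

Our lower bounds count queries, and they leave room for algorithms that exploit a particular architecture. It also remains open whether matrices of rank one govern the complexity for every convex constraint when rotation invariance is dropped.
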